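# Local Training Is NP-Hard, Even on a Single Qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locating a local minimizer of a variational quantum algorithm (VQA) was recently shown to be NP-hard, using circuits whose number of qubits grows with the instance. We ask how many qubits this hardness needs, and prove that one is enough. For single-qubit circuits of Clifford+T gates and trainable rotations, it is strongly NP-hard to come within any fixed distance $r<\pi/2$ of a local minimizer. These circuits reuse their parameters. If every rotation has its own parameter, the same hardness holds on three qubits. For such circuits we also find the exact threshold for global training: a global minimizer can be located in polynomial time on one qubit, and locating one is strongly NP-hard on two. A state space of constant dimension therefore does not make training tractable, even when independent parameters far outnumber its dimensions.

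## I. Introduction

Variational quantum algorithms pass a classical optimizer the task of minimizing an objective $F(\theta)=\langle0|U(\theta)^\dagger HU(\theta)|0\rangle$, where $U(\theta)$ is a parameterized circuit and $H$ is an observable [1]. The difficulty of this task is often traced to the size of the state space. Poor local minima abound when a circuit has too few parameters for the space it explores [2], and they tend to disappear when it has enough [3].

The known worst-case results also use growing state spaces. Bittel and Kliesch [4] proved that global minimization is NP-hard, even with logarithmically many qubits. Koh, Mundo, Sakos and Varvitsiotis [5], building on Ahmadi and Zhang [6], proved that it is strongly NP-hard to come within distance less than $\pi/2$ of a *local* minimizer. Their circuits have $n$ parameters, each used twice, and $2n$ qubits. Taking disjoint copies enlarges the $\ell_p$ radius [7]. In the other direction, fixing the number of parameters makes approximate global optimization tractable under standard assumptions [8].

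This suggests fixing the other resource. On a constant number of qubits, simulation amounts to multiplying a few small matrices per gate, and a long circuit can have many more parameters than the state space has dimensions. Can a local minimizer then be found efficiently?

We show that it cannot, unless $\mathsf P=\mathsf{NP}$. The table gives the complexity of locating a minimizer. We know of no earlier NP-hardness result for these problems on a bounded number of qubits.

| Parameters | Minimizer | 1 qubit | 2 qubits | 3 or more |
|---|---|---|---|---|
| shared | local or global | NP-hard | NP-hard | NP-hard |
| unshared | global | polynomial | NP-hard | NP-hard |
| unshared | local | polynomial | open | NP-hard |

As in Refs. [5, 6], we use a dichotomy: either the origin is the only local minimizer, or all local minimizers are far from it. The circuits of Ref. [5] reproduce a hard trigonometric polynomial exactly. Ours only approximate one, and an arbitrarily small error can destroy the dichotomy, because the origin is a degenerate critical point. We therefore first prove dichotomies that tolerate errors vanishing to high order at the origin.

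We then build circuits whose errors vanish to that order. On one qubit we multiply by taking group commutators, an idea from bounded-width computation [9]. Without sharing, a circuit must use each angle when it appears. We let two qubits hold consecutive angles of a chain while a third accumulates the objective. The chain encodes a number-partitioning problem, in the spirit of the reductions of Murty and Kabadi for testing local optimality [10] and of Del Pia and Khajavirad for global optimization at bounded treewidth [11].

## II. Main results

An instance is a circuit made of Clifford+T gates and single-qubit rotations $R(\theta_j)=e^{-i\theta_jX/2}$. Its objective $F$ is the expectation of $Z$ on one designated qubit, with all qubits starting in $|0\rangle$. The circuit is *unshared* if each parameter occurs in exactly one gate. Instances contain no numbers other than indices, so NP-hardness is automatically strong.

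Angles are taken modulo $2\pi$ and represented in $[-\pi,\pi]$, and $|\theta|=\max_j|\theta_j|$. We measure distance by $|\theta-\theta'|$. This is at most every $\ell_p$-distance, so our hardness results hold for all $p\ge1$. Throughout, $0<r<\pi/2$ is fixed.

**Theorem 1.** *For circuits on one qubit, finding a point within distance $r$ of a local minimizer of $F$ is strongly NP-hard.*

**Theorem 2.** *For unshared circuits on three qubits, finding a point within distance $r$ of a local minimizer of $F$ is strongly NP-hard.*

**Theorem 3.** *For unshared circuits:*

*(a) On one qubit, a point within distance $2^{-b}$ of a global minimizer can be found in time polynomial in $b$ and the circuit size.*

*(b) On two qubits, finding a point within distance $r$ of a global minimizer is strongly NP-hard.*

We reduce from two NP-complete problems [12]. Stable Set asks whether a graph $G$ on $n$ vertices has stability number $\alpha(G)\ge k$, where $1\le k\le n$. Partition asks whether positive integers $w_1,\dots,w_n$ admit signs $\sigma_j=\pm1$ with $\sum_j\sigma_jw_j=0$. Put $N=n+1$ for the first problem and $N=1+\sum_jw_j$ for the second.

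*The notation $O(\cdot)$ hides a fixed power of $N$*, which may depend on $r$ but not on the small parameters introduced below. Writing $\delta\ll\eta\ll1$ means that $\eta=N^{-c}$ and $\delta=N^{-c'}$, where $c$ is a sufficiently large constant integer and $c'$ is sufficiently large given $c$. All such numbers have polynomial bit length.

Fix $0<\gamma<1$ with $r+\gamma<\pi/2$, and write $x(a)=\sin^2(a/2)$. Theorem 1 rests on a robust version of the dichotomy of Ref. [5]. The factor $2$ multiplying the adjacency matrix is Bomze's regularization of the Motzkin–Straus program [13].

**Proposition 4.** *Let $A$ be the adjacency matrix of $G$ and $J$ the all-ones matrix. Define*

$$M=(2k-1)(I+2A)-2J,\qquad f_G(\theta)=\sum_{i,j}M_{ij}\,x(\theta_i)x(\theta_j).$$

*Let $\xi\ll1$. Let $\tilde F$ be a smooth function on the torus such that every partial derivative of $\tilde F-f_G$ of order $m\in\{0,1,2\}$ has magnitude at most $\xi|\theta|^{4-m}$.*

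1. *If $\alpha(G)<k$, the origin is the only local minimizer of $\tilde F$.*
2. *If $\alpha(G)\ge k$, every local minimizer of $\tilde F$ satisfies $|\theta|>\pi-\gamma$.*

Theorem 2 needs a polynomial with the structure of a chain. Let

$$v(a)=R(a)^\dagger|1\rangle\langle1|R(a)|0\rangle=x(a)|0\rangle-\tfrac i2\sin a\,|1\rangle .$$

Given a Partition instance, choose $\delta\ll\eta\ll\nu\ll1$. For angles $a=(a_0,\dots,a_{n+1})$, put $y_0=\delta\,x(a_0)$ and $y_j=x(a_j)$ for $j\ge1$. Define

$$f_w=P-\eta y_0^2+E,\qquad P=\sum_{j=0}^n(y_{j+1}-y_j)^2,\qquad E=\nu\Big\|\sum_{j=1}^nw_j\,v(a_{j+1})\otimes v(a_j)\Big\|^2. \tag{1}$$

The term $P$ pushes $a_1,\dots,a_{n+1}$ toward a common small magnitude. The term $E$ tests whether their relative signs solve the instance.

**Proposition 5.**

1. *If the Partition instance is solvable, there are points $a\ne0$ arbitrarily close to the origin with $f_w(a)\le-\delta^3|a|^4$.*
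2. *Suppose that $a\neq0$ satisfies*

$$|\partial_jf_w(a)|\le\delta^3|a|^3,\qquad \partial_j^2f_w(a)\ge-\delta^3\qquad\text{for all }j. \tag{2}$$

*Then the instance is solvable and $|a_0|>\pi-\gamma$.*

Both proofs use the operators $D_j=\tan(a_j/2)\,\partial_j$, which act as $x_j\,\partial/\partial x_j$ on functions of $x_j=x(a_j)$. They are singular at $a_j=\pi$, where we use the following lemma instead.

**Lemma 6.** *Let $p$ be a quadratic polynomial with $|p''|\le B$, let $\phi(a)=p(x(a))$, and let $0<\tau\le1$. If $x(a)\ge3/4$, $|\phi'(a)|\le\tau$ and $\phi''(a)\ge-\tau$, then $p'(x(a))\le4(B+1)\sqrt\tau$.*

*Proof.* We have $\phi'=\frac12p'\sin a$ and $\phi''=\frac14p''\sin^2a+\frac12p'\cos a$, with $\cos a\le-\frac12$. If $p'>\sqrt\tau$, then $\frac14\sin^2a\le\tau$. Hence $-\tau\le B\tau-p'/4$, so $p'\le4(B+1)\tau$. ∎

*Proof of Proposition 4.* Write $x_i=x(\theta_i)$, $q=x^{\mathsf T}Mx$ and $\mu=\max_ix_i$. Then $|\theta|^2\le\pi^2\mu$.

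Suppose $\alpha(G)<k$. The Motzkin–Straus inequality [13] states that $x^{\mathsf T}(I+A)x\ge(\sum_ix_i)^2/\alpha(G)$ for $x\ge0$. It gives

$$q\ge\Big(\frac{2k-1}{k-1}-2\Big)\Big(\sum_ix_i\Big)^2\ge\frac{\mu^2}{n}.$$

Let $\theta$ be a local minimizer of $\tilde F$. If $x_i\le3/4$, then $x_i\,\partial q/\partial x_i=D_if_G=O(\xi\mu^2)$. If $x_i>3/4$, Lemma 6 with $\tau=\pi^3\xi$ gives $x_i\,\partial q/\partial x_i\le O(\sqrt\xi)\mu^2$. Summing over $i$ yields $2q\le O(\sqrt\xi)\mu^2$, so $\mu=0$. A minimizer exists by compactness, which proves the first claim.

Suppose $\alpha(G)\ge k$. Set $\theta_i=t$ on a stable set of size $k$ and $\theta_i=0$ elsewhere. Then $f_G=-k\sin^4(t/2)$, so the origin is not a local minimizer of $\tilde F$.

Assume that some local minimizer has $0<|\theta|\le\pi-\gamma$, and let $S=\{i:x_i\ge\xi^{1/3}\mu\}$. For $i\in S$ we may use $x_i$ as a local coordinate, with

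$$\frac{d\theta_i}{dx_i}=O\big((\xi^{1/3}\mu)^{-1/2}\big),\qquad\frac{d^2\theta_i}{dx_i^2}=O\big((\xi^{1/3}\mu)^{-3/2}\big).$$

In these coordinates, $\tilde F-f_G$ has first derivatives $O(\sqrt\xi\,\mu)$ and second derivatives $O(\sqrt\xi)$.

For an edge $ij$ we have $M_{ii}+M_{jj}-2M_{ij}\le-2$. The second-order optimality condition therefore forces $S$ to be stable. The first-order condition gives $(Mx)_i=O(\sqrt\xi\,\mu)$ for $i\in S$. Summing over $S$, we obtain

$$(2k-1-2|S|)\sum_{i\in S}x_i=O(\xi^{1/3}\mu).$$

The first factor is an odd integer and the second is at least $\mu$, a contradiction. ∎

*Proof of Proposition 5.* Let $\mu=\max_{j\ge0}y_j$, $s_j=\sin(a_j/2)$ and $\ell=\sum_{j=1}^nw_js_js_{j+1}$. Expanding the norm in Eq. (1) gives

$$E=\nu\sum_{j,k=1}^nw_jw_k\,s_js_{j+1}s_ks_{k+1}\cos\frac{a_j-a_k}2\cos\frac{a_{j+1}-a_{k+1}}2=\nu\ell^2+O(\mu^3). \tag{3}$$

For the first claim, take all $y_j$ equal to $y_0>0$. Choose the signs of the angles so that the signs of the products $s_js_{j+1}$ solve the instance. Then $P=\ell=0$ and $f_w=-\eta y_0^2+O(y_0^3)$. Since $y_0\ge\delta|a|^2/\pi^2$ and $\delta\ll\eta$, the claim follows as $y_0\to0$.

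Now let $a\ne0$ satisfy Eq. (2). Since $|a|^2\le\pi^2\mu/\delta$,

$$D_jf_w=O(\delta\mu^2)\qquad\text{whenever }|a_j|\le\pi-\gamma. \tag{4}$$

*Step 1: the angles $a_1,\dots,a_{n+1}$ are small.* Write $P_j=\partial P/\partial y_j$, and let $j\ge1$. Equation (3) gives $\partial_jE=O(\nu\mu^{3/2})$ and $\partial_j^2E=O(\nu)$. If $y_j\le3/4$, then $y_jP_j=D_jf_w-D_jE=O(\nu\mu^2)$. Otherwise Lemma 6, applied to $P$ with $\tau=O(\nu)$, gives $y_jP_j\le O(\sqrt\nu)\mu^2$.

By Euler's identity and $y_0P_0\le2y_0^2$,

$$2P-2y_0^2\le\sum_{j\ge1}y_jP_j\le O(\sqrt\nu)\mu^2.$$

Cauchy–Schwarz gives $\mu^2\le2y_0^2+2(n+1)P$. Together these imply $\mu=O(y_0)=O(\delta)$. In particular, $y_0>0$.

*Step 2: the signs solve the instance.* Let $g=P+\nu\ell^2-\eta y_0^2$. For $j\ge1$, the explicit sum in Eq. (3) gives $D_j(E-\nu\ell^2)=O(\mu^3)=O(\delta y_0^2)$. Hence, by Eq. (4),

$$D_jg=O(\delta y_0^2)\qquad(j\ge1). \tag{5}$$

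Put $\Gamma=y_0\,\partial g/\partial y_0$. Since $D_js_j=s_j/2$, Euler's identity gives

$$2g=\Gamma+\sum_{j\ge1}D_jg=\Gamma+O(\delta y_0^2). \tag{6}$$

If $|a_0|\le\pi-\gamma$, then $\Gamma=D_0f_w=O(\delta y_0^2)$. Otherwise apply Lemma 6 to $\delta^{-2}f_w$ as a function of $a_0$, with $B=2$ and $\tau=\pi^3\delta$. This gives $\Gamma\le O(\sqrt\delta)y_0^2$. In both cases,

$$P+\nu\ell^2\le2\eta y_0^2 .$$

Thus $y_j=y_0(1+O(\sqrt\eta))$ for every $j$. With $\sigma_j=\operatorname{sign}(s_js_{j+1})$, we find

$$\Big|\sum_j\sigma_jw_j\Big|\le\frac{|\ell|}{y_0}+O(\sqrt\eta)\le\sqrt{2\eta/\nu}+O(\sqrt\eta)<1 .$$

The sum is an integer, so it vanishes.

*Step 3: $a_0$ is near $\pi$.* Suppose $|a_0|\le\pi-\gamma$. Then Eq. (6) gives $P+\nu\ell^2=(\eta+O(\delta))y_0^2$. Consider

$$\Delta=\sum_{j\ge1}(y_j-y_0)\frac{\partial}{\partial y_j}=\sum_{j\ge1}\Big(1-\frac{y_0}{y_j}\Big)D_j .$$

Because $P$ is a quadratic form in the differences $y_j-y_0$, we have $\Delta P=2P$. The function $\ell=\sum_j\sigma_jw_j\sqrt{y_jy_{j+1}}$ vanishes when all $y_j=y_0$. Taylor's theorem therefore gives $\ell=O(\sqrt\eta\,y_0)$ and $\Delta\ell=\ell+O(\eta y_0)$. Consequently,

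$$\Delta g=2(P+\nu\ell^2)+O(\eta^{3/2}y_0^2)\ge\eta y_0^2 .$$

But Eq. (5) gives $\Delta g=O(\delta y_0^2)$, a contradiction. ∎

## III. Reduction to training on few qubits

We use two standard facts about the fixed gates.

- The single-qubit Clifford+T matrices of determinant one form a finitely generated dense subgroup of $SU(2)$. By the Solovay–Kitaev theorem [14], any efficiently computable element of $SU(2)$ can be approximated within $\varepsilon$ by a word in a fixed inverse-closed generating set, in time polynomial in $\log(1/\varepsilon)$.
- Every unitary on qubits with entries in $\mathbb Z[1/\sqrt2,i]$ and determinant one has an exact Clifford+T circuit without ancillas [15].

For Theorems 1 and 2, it suffices to construct circuits with the following dichotomy. In a no-instance, the origin is the only local minimizer. In a yes-instance, every local minimizer has $|\theta|>\pi-\gamma$. A point $\hat\theta$ within distance $r$ of a local minimizer then has $|\hat\theta|\le r<\pi/2$ in the first case and $|\hat\theta|>\pi-\gamma-r>\pi/2$ in the second.

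*Proof of Theorem 1.* Take $\varepsilon\ll\xi$. In this proof, $O(\cdot)$ bounds a function together with its derivatives up to order four. Note that $R(-\theta)=ZR(\theta)Z$ is available.

For $Q\in\{Y,Z\}$, let $V_Q$ be a Clifford+T word within $\varepsilon^2$ of $e^{-i\varepsilon Q}$. Define

$$c_Q(t)=R(t)V_QR(-t)V_Q^\dagger,\qquad g_Q(t)=c_Q(t)\,c_Q(-t).$$

Since $R(t)QR(-t)+R(-t)QR(t)=2\cos t\;Q$,

$$g_Q(t)=I+4i\varepsilon\,x(t)\,Q+O(\varepsilon^2).$$

Moreover $c_Q(0)=I$, so $g_Q(0)=I$ and $g_Q'(0)=0$. These identities are exact, whatever the error in $V_Q$.

For indices $i,j$, possibly equal, put $g=g_Y(\theta_i)$ and $h=g_Z(\theta_j)$. Their commutator is

$$C_{ij}=ghg^\dagger h^\dagger=I+[g-I,\,h-I]\,g^\dagger h^\dagger=I-32i\varepsilon^2x(\theta_i)x(\theta_j)X+O(\varepsilon^3).$$

The middle expression shows that $C_{ij}-I$ vanishes to fourth order at the origin, meaning that its derivatives of order at most three are zero there. The same is then true of $U-I$, where

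$$U(\theta)=\prod_{i,j}C_{ij}^{M_{ij}}=I-32i\varepsilon^2f_G(\theta)X+O(\varepsilon^3).$$

This circuit has polynomial size. Append a Clifford gate so that measuring $Z$ amounts to measuring $-Y$ after $U$. Then $F=64\varepsilon^2f_G+O(\varepsilon^3)$, and $F$ vanishes to fourth order at the origin.

Thus $F/(64\varepsilon^2)-f_G$ vanishes to fourth order and has fourth derivatives $O(\varepsilon)$. By Taylor's theorem, Proposition 4 applies to $\tilde F=F/(64\varepsilon^2)$ and gives the dichotomy. ∎

*Proof of Theorem 2.* Take $\varepsilon\ll1/K\ll\delta$. Qubits 1 and 2 form a register. Qubit 3 is the measured qubit, and we prepare it exactly with Bloch vector $(-1,0,-1)/\sqrt2$.

*The circuit.* Let $\Pi^{11}=|11\rangle\langle11|$, and let $\Pi^{\rm s}$ project onto the singlet $(|01\rangle-|10\rangle)/\sqrt2$. For either projector $\Pi$, define the fixed gate

$$C(\Pi,\alpha,\beta)=I+\Pi\otimes(V-I),$$

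where $V$ is a Solovay–Kitaev word within $\varepsilon^3$ of $\exp[-i(\varepsilon\beta X+\varepsilon^2\alpha Y)]$. The controlled version of each letter of $V$ has determinant one and entries in $\mathbb Z[1/\sqrt2,i]$. Hence $C(\Pi,\alpha,\beta)$ has an exact Clifford+T circuit of polynomial size.

Write

$$P-\eta y_0^2=\sum_{j=0}^{n+1}c_j\,x(a_j)^2+\sum_{j=0}^nc_j'\,x(a_{j+1})x(a_j),$$

and set $w_0=0$. For $j=0,\dots,n+1$, do the following.

1. Rotate qubit 1 by a new parameter, bringing the sum of its rotation angles to $a_j$.
2. If $j\ge1$, apply $C(\Pi^{11},c'_{j-1},\sqrt\nu\,w_{j-1})$.
3. Rotate qubit 2 by a new parameter, bringing the sum of its rotation angles to $b_j$.
4. Apply $C(\Pi^{11},c_j,0)$ and $C(\Pi^{\rm s},2K,0)$.

The circuit is unshared. With $d=b-a$, the map $\theta\mapsto(a,d)$ is an automorphism of the torus, so it preserves local minimizers and the origin. The first parameter is $a_0$.

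*The objective.* Move all trainable rotations to the end of the circuit, where they commute with the measurement. The projector of the $l$-th fixed gate $C$ becomes a projector $\Pi_l$, conjugated by the register rotations that precede it. Put

$$u_l=\Pi_l|00\rangle,\qquad\mathcal A=\sum_l\alpha_l\Pi_l,\qquad\mathcal B=\sum_l\beta_l\Pi_l .$$

To second order in $\varepsilon$, the product of the conjugated gates is

$$I-i\varepsilon\,\mathcal B\otimes X-i\varepsilon^2\mathcal A\otimes Y-\varepsilon^2\mathcal D\otimes I,\qquad\text{where }\mathcal D+\mathcal D^\dagger=\mathcal B^2 .$$

To the same order, it transforms the observable $I\otimes Z$ into

$$I\otimes Z+2\varepsilon\,\mathcal B\otimes Y-2\varepsilon^2\mathcal A\otimes X-2\varepsilon^2\mathcal B^2\otimes Z .$$

Taking the expectation gives

$$\tilde F:=\frac{F+1/\sqrt2}{\sqrt2\,\varepsilon^2}=\sum_l\alpha_l\|u_l\|^2+\Big\|\sum_l\beta_lu_l\Big\|^2+\mathcal R,$$

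with a remainder $\mathcal R$ that we bound below.

If the register angles at a $\Pi^{11}$ gate are $(s,t)$, then $u_l=v(s)\otimes v(t)$ and $\|u_l\|^2=x(s)x(t)$. At the $j$-th singlet gate, $\|u_l\|^2=x(d_j)/2$. Therefore

$$\tilde F(a,d)=h(a,a+d)+K\sum_jx(d_j)+\mathcal R(a,d), \tag{7}$$

where

$$h(a,b)=\sum_jc_j\,x(a_j)x(b_j)+\sum_jc'_j\,x(a_{j+1})x(b_j)+\nu\Big\|\sum_jw_j\,v(a_{j+1})\otimes v(b_j)\Big\|^2 .$$

The function $h$ vanishes to fourth order at the origin, its derivatives up to order four are $O(1)$, and $h(a,a)=f_w(a)$.

*The remainder.* Expand $F$ exactly, using the factors $I+\Pi_l\otimes(V_l-I)$ and

$$V_l-I=-i\varepsilon\beta_lX-i\varepsilon^2\alpha_lY-\tfrac12\varepsilon^2\beta_l^2I+O(K^2\varepsilon^3).$$

The term containing no projector is exactly $-1/\sqrt2$. Hence $\mathcal R$ is a linear combination of expressions

$$\langle00|\Pi_{l_1}\cdots\Pi_{l_m}|00\rangle=\langle u_{l_1}|\Pi_{l_1}\cdots\Pi_{l_m}|u_{l_m}\rangle,\qquad1\le m\le2(3n+5).$$

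The coefficients do not depend on the angles. Since $\sum_l\|V_l-I\|=O(\varepsilon)$, their magnitudes sum to $O(K^2\varepsilon)$.

Let $\rho^2=|a|^2+|d|$, and take derivatives in the coordinates $(a,d)$. For both kinds of gate,

$$u_l=O(\rho^2),\qquad\partial_{a_j}u_l=O(\rho),\qquad\partial_{d_j}u_l=O(1).$$

For singlet gates this uses the invariance of $\Pi^{\rm s}$ under equal rotations of the two qubits, which makes $u_l$ independent of $a$. The first and second derivatives of each $\Pi_l$ are $O(1)$. Since $\varepsilon\ll1/K$, the product rule gives

$$|\mathcal R|\le\frac{\rho^4}K,\qquad|\partial_{a_j}\mathcal R|\le\frac{\rho^3}K,\qquad|\partial_{d_j}\mathcal R|\le\frac{\rho^2}K, \tag{8}$$

and all second derivatives of $\mathcal R$ have magnitude at most $1/K$.

*The local minimizers.* Let $(a,d)$ be a local minimizer. By Eqs. (7) and (8), the optimality conditions in $d_j$ give

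$$K\sin d_j=O(\rho^2),\qquad K\cos d_j\ge-O(1).$$

The second implies $|d_j|\le2\pi/3$. The first then gives $K|d|=O(|a|^2+|d|)$, so

$$|d|=O(|a|^2/K),\qquad\rho=O(|a|).$$

If $a=0$, the point is the origin. Suppose $a\ne0$. At this point, the first $a$-derivatives of $h(a,a+d)-h(a,a)$ are $O(|a|^4/K)$, and the second are $O(1/K)$. Together with the bounds on $\mathcal R$, the optimality conditions in $a_j$ yield

$$\partial_jf_w(a)=O(|a|^3/K),\qquad\partial_j^2f_w(a)\ge-O(1/K).$$

Since $1/K\ll\delta$, Eq. (2) holds. By Proposition 5, the instance is solvable and $|a_0|>\pi-\gamma$.

In a no-instance, the origin is therefore the only local minimizer. In a yes-instance, Proposition 5 and Eq. (8) give points arbitrarily near the origin with

$$\tilde F(a,0)\le(-\delta^3+1/K)|a|^4<0=\tilde F(0,0).$$

The origin is then not a local minimizer, and every local minimizer has $|a_0|>\pi-\gamma$. ∎

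*Proof of Theorem 3.* (a) We treat the circuit as a spherical linkage and describe it by its diagonals, as is standard for polygons [16].

Absorb the fixed gates into the rotation axes and the observable. The Bloch vector starts at $p_0=e_0$, gate $j$ rotates $p_{j-1}$ to $p_j$ about an axis $e_j$, and $F=-e_{m+1}\cdot p_m$. The unit vectors $e_0,\dots,e_{m+1}$ have coordinates in $\mathbb Q(\sqrt2)$ of polynomial bit length.

Whenever two consecutive vectors are parallel or antiparallel, one gate is redundant. Set its parameter to zero and remove it. If no gate remains, we are done. Otherwise all angles $\lambda_j=\angle(e_j,e_{j+1})$ lie in $[\lambda,\pi-\lambda]$, for a computable rational $\lambda>0$ of polynomial bit length.

Let $t_j=\angle(p_j,e_{j+1})$, so that $t_0=\lambda_0$ and $F=-\cos t_m$. As $\theta_j$ varies, $t_j$ takes exactly the values satisfying

$$|t_{j-1}-\lambda_j|\le t_j\le\min(t_{j-1}+\lambda_j,\;2\pi-t_{j-1}-\lambda_j). \tag{9}$$

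Minimizing $F$ thus amounts to the linear program of minimizing $t_m$.

Condition (9) is symmetric in $t_{j-1}$ and $t_j$. Its lower bound is at most $\pi-\lambda$, and its upper bound is at least $\lambda$. We may therefore move $t_1,\dots,t_{m-1}$, one at a time, to the nearest point of $[\lambda,\pi-\lambda]$ without losing feasibility. Adding these bounds to the program leaves its optimum unchanged.

Write the program as $Lt\le z$, where $L$ has entries $0,\pm1$. Round $z$ upward to rationals, by at most $\tau$, and solve. The solution violates the exact constraints by at most $\tau$, and its value is at most the exact optimum. By Hoffman's bound [17], a point that violates a feasible system with such a matrix by at most $\tau$ lies within $\tau'=2^{\operatorname{poly}(m)}\tau$ of a solution. Applied to the system describing the optimal face, this puts our point within $\tau'$ of an exact optimal solution.

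To recover the parameters, give $p_j$ polar angle $t_{j-1}$ about $e_j$ and azimuth $\varphi_j\in[0,\pi]$ measured from $e_{j+1}$, where

$$\cos t_j=\cos t_{j-1}\cos\lambda_j+\sin t_{j-1}\sin\lambda_j\cos\varphi_j .$$

Then $\theta_j$ is the angle about $e_j$ from $p_{j-1}$ to $p_j$. Each $p_j$ depends only on $t_{j-1}$ and $t_j$, so errors do not accumulate. Both sines are at least $\sin\lambda$, and $\arccos$ is Hölder continuous with exponent $1/2$. The error in $\theta_j$ is therefore at most $\operatorname{poly}(1/\lambda)\sqrt{\tau'}$, and polynomially many bits of precision suffice.

(b) Given a Partition instance, take $\varepsilon\ll1$ and build the following circuit, compiling each fixed gate to accuracy $\varepsilon^2$.

1. Apply $e^{i\varepsilon nY_1}$.
2. For $j=1,\dots,n$, use two new parameters to bring the total rotation angles of the qubits to $a_j$ and $b_j$. Then apply $e^{-i\varepsilon Y_1Z_2}e^{-i\varepsilon w_jX_1Y_2}$.
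3. Use a last parameter to bring the total angle of qubit 1 to $c$. Apply $X_1$ and measure $Z_1$.

Then $F=-1+2\|\chi\|^2$, where $|1\rangle\otimes\chi$ is the component with qubit 1 in state $|1\rangle$ just before the final $X_1$. We have $\|\chi\|=|\sin(c/2)|+O(\varepsilon)$. Up to a rotation of qubit 2, a first-order expansion gives

$$\chi=\big(\varepsilon S_1+i\varepsilon S_3-ic/2\big)|0\rangle+\varepsilon(S_2+iS_4)|1\rangle+O\big((\varepsilon+|c|)^2\big),$$

where

$$S_1=\sum_j(\cos a_j\cos b_j-1),\qquad S_2=\sum_jw_j\cos b_j,$$

$$S_3=\sum_jw_j\sin b_j,\qquad S_4=\sum_j\cos a_j\sin b_j .$$

Suppose the instance has a solution $\sigma$. Choosing $c=0$ and $a_j=b_j\in\{0,\pi\}$ with $\cos b_j=\sigma_j$ gives $\|\chi\|=O(\varepsilon^2)$. Every global minimizer obeys the same bound. This forces $c=O(\varepsilon)$, and then $S_1,S_2=O(\varepsilon)$.

The bound on $S_1$ puts each $b_j$ within $O(\sqrt\varepsilon)$ of $\{0,\pi\}$. The bound on $S_2$ shows that the signs of the $\cos b_j$ solve the instance. The parameters $b_j-b_{j-1}$, with $b_0=0$, then lie within $\gamma$ of $\{0,\pi\}$. Since $r+\gamma<\pi/2$, rounding any point within distance $r$ of the minimizer recovers these signs. We decide Partition by checking the recovered signs. ∎

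## IV. Concluding remarks

Local training is NP-hard on one qubit, and on three qubits if parameters may not be shared. The dynamical Lie algebra in Theorem 2 has dimension at most 63, while the number of independent parameters is unbounded. A large ratio of parameters to dimensions therefore gives no worst-case guarantee of locating a minimizer.

The two settings differ in the precision involved. In Theorem 1, the minimum of $F$ is zero in a no-instance and at most $-\varepsilon^2$ in a yes-instance, with $\varepsilon$ inverse polynomial. Approximating the optimal *value* of a single-qubit circuit to inverse-polynomial accuracy is thus also NP-hard.

In Theorems 2 and 3(b), the relevant energy differences are exponentially small, and no inverse-polynomial gap in the optimal value can be NP-hard unless $\mathsf P=\mathsf{NP}$. Indeed, an unshared circuit on a fixed number of qubits can be processed gate by gate, discretizing each angle and keeping one state per cell of a fine net, as is done for matrix product states [18]. Errors add under unitary gates, so this finds a value within $\varepsilon$ of the optimum in time polynomial in $1/\varepsilon$ and the circuit size. On three qubits, a nearly optimal value is therefore easy to reach, although it is hard to get near any local minimizer.

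One entry of the table remains open: local minimization for unshared circuits on exactly two qubits. Our argument uses the third qubit to keep the origin exactly degenerate, and we do not know whether it can be removed.
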